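# Rank-Free Online Submodular Learning with Semi-bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who builds a solution one element at a time, and sees the reward of every prefix, obtains one marginal value per element. For linear rewards these values can be pooled across prefixes. For nonlinear rewards they depend on the prefix, and known regret bounds grow with the size of the solution. We show that pooling is possible for every submodular reward on every matroid, provided the elements are played in the right order. For monotone rewards with marginals in $[0,1]$ on $n$ elements, our polynomial-time algorithm earns $(1-\epsilon)(1-1/e)\mathrm{OPT}-8n/\epsilon$, whatever the rank and the horizon $T$. For rewards in $[0,1]$, its $(1-1/e)$-regret is at most $5\sqrt{nT}$, which is the rate for choosing a single element. The guarantee holds in stochastic and adaptive environments, and we prove that the term $n/\epsilon$ is optimal in the latter. The same rate holds with ratio $1/(p+1)$ for intersections of $p$ matroids, and with ratio $1/e$ for non-monotone rewards.

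## 1 Introduction

Greedy methods construct a solution through a sequence of small decisions. When the reward is unknown, each of these decisions is also an experiment. Lin, Li and Chen [13] formalized this as online greedy learning with *semi-bandit feedback*. At each time the player chooses a chain of feasible sets, observes a random reward for every set in the chain, and collects the last one. The form of the reward need not be known. In influence maximization, for instance, no particular diffusion model is assumed.

This generality has a cost. The algorithms of [13] keep a separate *arm* $i|S$ for adding element $i$ to prefix $S$, and a sample of one arm is never used for another. With $n$ elements and solutions of size $m$, their regret bound is $O(nm\Delta_{\max}\Delta^{-2}\log T)$. Here $\Delta$ is the smallest gap in a greedy step and $\Delta_{\max}$ is the largest loss in a round. For linear rewards on a matroid, they observe that all arms $i|S$ can be merged into one arm $i$, which removes the factor $m$ [13, Appendix F.1].

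In this paper we ask whether arms can be merged for *submodular* rewards, their main nonlinear application. There are two obstacles. The marginal of $i$ changes with the prefix. Moreover, it is observed only when $i$ is played, and conditioning on that event changes the prefix. In a general matroid the conditioning can make substitutes for $i$ more likely, so a valuable element can look useless every time it is observed.

We overcome both obstacles through the order of play. The player runs a random exchange walk on the bases, and plays the surviving elements *from oldest to youngest*. The predecessors of $i$ then entered the walk before $i$ did. We show that neither the arrival of $i$ nor its survival biases these predecessors against it. One weighted average per element therefore suffices, and every phase of every round contributes to it.

Our contributions are as follows. (a) We reduce submodular learning on any matroid to linear semi-bandit learning with $n$ arms, using only feasible plays and no exploration rounds. This gives the optimal offline ratio $1-1/e$ with regret $O(\sqrt{nT})$ for rewards in $[0,1]$. To our knowledge, it is the first $\sqrt T$ bound at this ratio for general matroids under this feedback, and the first that is independent of the rank. (b) We obtain the same rate for $p$-matchoids and for non-monotone rewards. (c) We prove a matching lower bound against adaptive environments, which holds even with unlimited computation.

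All proofs are in the appendix.

**Related Work.** We quote bounds for rewards in $[0,1]$. Under a cardinality constraint, Streeter and Golovin [20] obtain $(1-1/e)$-regret $O(m\sqrt{nT\log n})$ from the same feedback, with one bandit per position; see also [18]. Ross et al. [19] share one learner among all positions, but evaluate the marginals of all elements. Harvey, Liaw and Soma [11] treat matroids with full information.

Other work observes only the final reward, which is less than we observe. For cardinality constraints, Nikolaou and Terzi [15] obtain $O(m\sqrt{nT\log(n/m)})$, and Quinn and Aggarwal [17] give a horizon-independent bound $O(nm^3)$. For general matroids, the best bound we know is $O((nm^2)^{1/3}T^{2/3})$, due to Wan and Zhang [22] up to logarithms and to [17]. It needs order $nm^2/\epsilon^3$ rounds to reach average regret $\epsilon$, where we need order $n/\epsilon^2$. For non-monotone rewards, [17] obtains the same $T^{2/3}$ bound at ratio $0.401$, and $O(nm^2)$ at ratio $1/e$. The lower bounds in [13, 21] concern greedy benchmarks, and do not apply to a fixed fraction of the optimum.

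We use several existing ideas. The Poisson walk on bases is due to Ganz Rozenman et al. [10]. Driving it by a fractional point is due to [22], the closest earlier work, which uses it to estimate one coordinate per exploration round. Exponential weights on marginals go back to non-oblivious local search [8]. For reductions to linear learning, see [11, 16, 17], and for the square-root regularizer, see [2]. The main new step is to play the walk's output by age, which makes the observed marginals estimate all coordinates at once.

## 2 Preliminaries

Let $E$ be a ground set of size $n$, and let $\mathcal F$ be the family of feasible sets. We assume that all singletons are feasible. Except in Section 4.1, $(E,\mathcal F)$ is a matroid of rank $m$, given by an independence oracle, and $P:=\mathrm{conv}\{\mathbf 1_S:S\in\mathcal F\}$.

A *decision sequence* is a chain of feasible sets $\emptyset=S_0\subset\dots\subset S_k$ with $S_l=S_{l-1}\cup\{s_l\}$. For $f:2^E\to\mathbb R_{\ge0}$, write $f(i|S):=f(S\cup\{i\})-f(S)$, which is zero when $i\in S$. The function is *submodular* if $f(i|S)\ge f(i|S')$ whenever $S\subseteq S'$ and $i\notin S'$. In that case, for all sets $O$ and $S$,
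$$\sum_{i\in O}f(i|S)\ge f(S\cup O)-f(S).\tag{1}$$

### 2.1 The Offline Problem

Put $\alpha:=1-1/e$. For a known monotone submodular function on a matroid, the greedy algorithm guarantees ratio $1/2$ [9], and continuous greedy guarantees $\alpha$ [6]. No larger constant is possible with polynomially many value queries [14]. On an intersection of $p$ matroids, the greedy guarantee is $1/(p+1)$ [9].

### 2.2 The Online Problem

Let $\mathcal H_t$ be the full history before time $t$. The environment draws a bounded function $f_t:2^E\to\mathbb R_{\ge0}$ from a distribution that may depend on $\mathcal H_t$. The player draws a decision sequence, independently of $f_t$ given $\mathcal H_t$. She observes $f_t(S_0),\dots,f_t(S_k)$ and earns $f_t(S^t)$, where $S^t:=S_k$. We call such an environment *adaptive*. The i.i.d. environments of [13] are a special case.

Let $\bar f_t:=\mathbb E[f_t\mid\mathcal H_t]$. Except in Section 4.2, we assume that all marginals $f_t(i|S)$ lie in $[0,1]$ and that $\bar f_t$ is submodular. The realizations need not be submodular.

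Let $V$ be an upper bound on $\bar f_t(S)$ over all $t$ and all feasible $S$. Rewards in $[0,1]$ have $V=1$. Whenever $f_t(\emptyset)=0$, we may take $V=m$. Define
$$\mathrm{ALG}:=\sum_{t=1}^T\mathbb E f_t(S^t),\qquad \mathrm{OPT}:=\max_{O\in\mathcal F}\sum_{t=1}^T\mathbb E f_t(O).$$
The *$\beta$-approximation regret* is $R^\beta(T):=\beta\,\mathrm{OPT}-\mathrm{ALG}$.

## 3 The Online Exchange and Algorithm OE-AGE

The Online Exchange algorithm (OE) keeps one number $x_i$ per element. A subroutine turns $x\in P$ into a decision sequence with weights, and the weighted marginals are used to update $x$.

Let $z$ maximize $\sum_i\ln z_i$ over $P$, and define
$$D(y,x):=\sum_{i\in E}\frac{(\sqrt{y_i}-\sqrt{x_i})^2}{\sqrt{x_iz_i}}.$$
This is the Bregman divergence of $x\mapsto-2\sum_i\sqrt{x_i/z_i}$. The scaling by $z$ accounts for the fact that some elements can be played much more often than others.

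**Algorithm 1** OE

**Require:** $\eta\in(0,1/4]$ and a subroutine Sampler. Set $x^1\leftarrow z$. For $t=1,2,\dots$:

1. Obtain elements $s_1,\dots,s_k$ and weights $w_1,\dots,w_k\in[0,1]$ from $\mathrm{Sampler}(x^t)$.
2. Play the elements in this order and observe all prefix rewards.
3. Set $Y^t_{s_l}\leftarrow w_l\,f_t(s_l|S_{l-1})$ for each $l$. Set $Y^t_i\leftarrow0$ for each unplayed $i$.
4. Set $\hat g^t_i\leftarrow Y^t_i/x^t_i$ for all $i$.
5. Set $x^{t+1}\leftarrow\arg\max\{\eta\langle y,\hat g^t\rangle-D(y,x^t):\ y\in P,\ y\ge4\eta^2z\}$.

Our sampler stores a base $B=\{b_1,\dots,b_m\}$ in $m$ *slots*. It uses the balanced exchanges of [22]. These are numbers $q_{ij}(B)\ge0$, depending on $x$, such that
$$\sum_jq_{ij}(B)=x_i,\qquad\sum_iq_{ij}(B)\le1,\qquad q_{ij}(B)>0\ \Rightarrow\ B-b_j+i\text{ is a base}.\tag{2}$$
They exist for every $x\in P$ and every $B$ (Lemma A.1). We fix one choice for each pair.

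**Subroutine 2** $\mathrm{AGE}(x)$ to implement Sampler

**Setup:** each slot has an independent Poisson clock on $(\eta,1]$, with intensity $1/\tau$ at time $\tau$.

1. Fill the slots with any base. All slots start *unstamped*.
2. Process the rings in increasing order of time. When slot $j$ rings at time $\tau$:
   - Erase its stamp.
   - Draw element $i$ with probability $q_{ij}(B)$, where $B$ is the current base. With the remaining probability, draw nothing.
   - If $i$ is drawn, set $b_j\leftarrow i$ and stamp the slot with $\tau$.
3. Return the elements in stamped slots, in increasing order of stamp. An element with stamp $\tau$ has weight $w(\tau):=e^{\tau-1}$.

We call the resulting algorithm OE-AGE. Every set it plays is contained in a base, and so is feasible. The walk is internal to the player and makes no queries to the reward. It takes $m\ln(1/\eta)$ steps in expectation, each requiring one bipartite flow computation. Finding $z$ and $x^{t+1}$ requires convex optimization over a matroid polytope, which takes polynomial time to any desired precision. As usual, we treat these solutions as exact.

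### 3.1 Regret Bound of OE-AGE

The first theorem says that arms can be merged. Its vector $g$ is the mean of the estimate in Line 4.

**Theorem 3.1 (Merging arms).** *Let $f\ge0$ be monotone and submodular, and let $x\in P$ be strictly positive. Let $S$ be the set returned by $\mathrm{AGE}(x)$. Let $Y_i$ be the weighted marginal of $i$ as in Line 3, and put $g_i:=\mathbb E Y_i/x_i$. Then $\langle x,g\rangle\le\mathbb Ef(S)$, and for every $O\in\mathcal F$,*
$$(1-\eta)\,\alpha f(O)-\mathbb Ef(S)\ \le\ \langle\mathbf 1_O-x,\ g\rangle.$$

Thus the shortfall in a round is at most the regret in a linear problem with $n$ arms. This yields our main result.

**Theorem 3.2 (Rank-free regret bound).** *Let $\epsilon\in(0,1]$ and $\eta=\epsilon/4$. For every matroid, every adaptive environment and every $T$, OE-AGE satisfies*
$$\mathrm{ALG}\ \ge\ (1-\epsilon)\Big(1-\frac1e\Big)\mathrm{OPT}-\frac{8n}{\epsilon}.\tag{3}$$
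*For $\epsilon=\min\{1,\sqrt{8n/(\alpha VT)}\}$, this gives $R^{1-1/e}(T)\le5\sqrt{nVT}$. If every $\bar f_t$ is linear, the same algorithm also satisfies $\mathrm{ALG}\ge(1-\epsilon)\mathrm{OPT}-13n/\epsilon$.*

Inequality (3) requires no knowledge of $T$ or $V$, and no gap assumption. On linear rewards, the algorithm has regret $O(\sqrt{nVT})$ against the exact optimum. This is the minimax rate of bandits when $V=1$ [3], and of linear semi-bandits when $V=m$ [2].

As an application, consider influence maximization on $N$ nodes with $n$ candidate seeds. Dividing the spread by $N$ gives $V=1$. The $(1-1/e)$-regret is therefore at most $5N\sqrt{nT}$. This holds under any matroid constraint on the seeds, for any monotone diffusion model whose expected spread is submodular.

## 4 Relaxing the Matroid Constraint and Monotonicity

Both relaxations keep Algorithm 1 and change the sampler.

### 4.1 Several Matroids

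A *$p$-matchoid* consists of matroids $M_\ell$ on subsets $E_\ell\subseteq E$, where each element belongs to at least one and at most $p$ of the subsets. A set $S$ is feasible if $S\cap E_\ell$ is independent in $M_\ell$ for every $\ell$. This includes intersections of $p$ matroids, and matchings for $p=2$. Here we let $P$ be the set of vectors whose restriction to each $E_\ell$ lies in the polytope of $M_\ell$.

**Subroutine 3** $\mathrm{EVICT}(x)$ to implement Sampler

Start with an empty list $Q$. Run the following continuous-time chain until an independent exponential time of rate $\eta$.

1. Each element $i$ arrives at rate $x_i$. On its arrival, for each $\ell$ with $i\in E_\ell$, extend $Q\cap E_\ell$ to a base $B^\ell$ of $M_\ell$ by a fixed rule. Independently for each such $\ell$, select slot $j$ of $B^\ell$ with probability $q_{ij}(B^\ell)/x_i$. Delete the selected elements from $Q$, and then append $i$.
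2. Let $d(b,Q)$ be the total rate at which Step 1 deletes $b\in Q$. Also delete $b$ spontaneously at rate $p-d(b,Q)$.

Return the final list, with all weights equal to $1$.

**Theorem 4.1.** *On any $p$-matchoid, for $\epsilon\in(0,1]$ and $\eta=\epsilon/4$, OE with Subroutine 3 satisfies*
$$\mathrm{ALG}\ge\frac{1-\epsilon}{p+1}\,\mathrm{OPT}-\frac{8n}\epsilon.$$
*A suitable $\epsilon$ gives $R^{1/(p+1)}(T)\le4\sqrt{nVT}$.*

### 4.2 Non-monotone Rewards

We return to one matroid. Assume now that each realization $f_t\ge0$ is submodular, with marginals in $[-1,1]$. We add to AGE the drop rule of Kulik et al., as described in [1]: if a ring at time $\tau$ draws the element already in that slot, and the slot was stamped, then leave it unstamped with probability $\tau$.

**Theorem 4.2.** *With this rule and $\eta=\min\{1/4,\sqrt{3n/(14VT)}\}$, OE-AGE satisfies $R^{1/e}(T)\le13\sqrt{nVT}$.*

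## 5 Lower Bound on the Approximation Regret

Lower bounds for linear bandits do not show that (3) is tight, because on those instances a player can exceed a $1-1/e$ fraction of the optimum without finding it. We need an instance that is hard to approximate and hard to estimate at the same time.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le1/30$ and $n\ge C/\epsilon^3$. Consider the uniform matroid of rank $m=\lceil n^{2/3}\rceil$. There is a horizon $T=\Theta(n/(m\epsilon^2))$ such that, for every algorithm, some adaptive environment forces*
$$\mathrm{ALG}\ \le\ (1-\epsilon)\Big(1-\frac1e\Big)\mathrm{OPT}-\frac{cn}\epsilon.$$
*Every realized reward is monotone and submodular, with $f_t(\emptyset)=0$ and marginals in $[0,1]$. In particular, $R^{1-1/e}(T)=\Omega(\sqrt{nmT})$.*

So the additive term in (3) is optimal up to a constant, and so is the bound $\sqrt{nVT}$ at $V=m$ for these horizons. Some relation between $n$ and $\epsilon$ is unavoidable, since for fixed $n$ a player eventually has time to learn every feasible set. The construction uses the adaptivity of the environment. We do not determine the optimal $(1-1/e)$-regret for i.i.d. rewards.

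# Appendix

Appendix A analyzes the sampler and the update, and then combines them. Appendix B proves the two relaxations. Appendix C proves the lower bound.

## A Analysis for OE-AGE in Section 3

### A.1 The Prefix Seen by an Element

**Lemma A.1 (Balanced exchanges, after [22]).** *For every $x\in P$ and every base $B$, there are numbers satisfying (2).*

*Proof.* Write $x=\sum_I\lambda_I\mathbf 1_I$ as a convex combination over feasible sets, and extend each $I$ to a base $B_I$. Brualdi's theorem [4] gives a bijection $\pi_I:B\to B_I$ such that $B-b+\pi_I(b)$ is a base for every $b\in B$. Set
$$q_{ij}(B)=\sum_I\lambda_I\,\mathbb I\{i\in I,\ \pi_I(b_j)=i\}.$$
All three conditions follow. ∎

The conditions in (2) describe a bipartite flow, so a solution can be computed without decomposing $x$. They also imply that $i\notin B-b_j$ whenever $q_{ij}(B)>0$. In particular, if $i=b_j$, then $q_{ij}(B)=x_i$.

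**Fact A.2 (Mecke's formula [12, Theorem 4.1]).** *If $\Pi$ is a Poisson process with finite intensity measure $\nu$, and $\Phi$ is bounded and measurable, then*
$$\mathbb E\sum_{y\in\Pi}\Phi(y,\Pi)=\int\mathbb E\,\Phi(y,\Pi+\delta_y)\,\nu(dy).$$

Consider one run of $\mathrm{AGE}(x)$, with output set $S$. For $\tau\in[\eta,1]$, define the following objects.

- $\mathcal X_\tau$ is the state after all rings up to time $\tau$. It consists of the base $B_\tau$, arranged in slots, and the stamps.
- $J_\tau$ is the set of slots with no ring in $(\tau,1]$.
- $Q_\tau$ is the set of elements that occupy, in $\mathcal X_\tau$, a stamped slot belonging to $J_\tau$.
- $Q_\tau^{-j}$ is the same set with slot $j$ left out.

The set $Q_\tau$ is exactly the prefix of the output with stamps at most $\tau$. In particular, $Q_\eta=\emptyset$ and $Q_1=S$. The set $J_\tau$ is independent of $\mathcal X_\tau$. It contains each slot independently with probability $\exp(-\int_\tau^1ds/s)=\tau$.

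For $i\in S$, let $\tau(i)$ be its stamp and let $S_{<i}$ be the set of its predecessors in the output.

**Lemma A.3 (Prefix identity).** *For every element $i$ and every bounded measurable $H$,*
$$\mathbb E\big[\mathbb I\{i\in S\}\,H(\tau(i),S_{<i})\big]=\int_\eta^1\sum_{j=1}^m\mathbb E\big[q_{ij}(B_\tau)\,H(\tau,Q_\tau^{-j})\big]\,d\tau.\tag{4}$$

*Proof.* Attach to each ring an independent uniform mark that determines its draw. The marked rings form a Poisson process.

A ring of slot $j$ at time $\tau$ puts $i$ in the output exactly when it draws $i$ and $j\in J_\tau$. In that case $S_{<i}=Q_\tau^{-j}$. At most one ring does so, because the final base has distinct elements. The left side of (4) is thus the expectation of a sum over rings.

Adding a ring of slot $j$ at a fixed time $\tau$ changes neither the state just before $\tau$, nor $J_\tau$, nor $Q_\tau^{-j}$. Almost surely the original process has no ring at $\tau$. By Fact A.2, the left side equals
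$$\int_\eta^1\frac1\tau\sum_j\mathbb E\big[q_{ij}(B_\tau)\,\mathbb I\{j\in J_\tau\}\,H(\tau,Q_\tau^{-j})\big]\,d\tau.$$
The event $j\in J_\tau$ has probability $\tau$. It is independent of $(\mathcal X_\tau,J_\tau\setminus\{j\})$, which determines the other two factors. This proves (4). ∎

### A.2 Proof of Theorem 3.1

Put $\psi(\tau):=\mathbb Ef(Q_\tau)$ and
$$\alpha_\eta:=\int_\eta^1w(\tau)\,d\tau=1-e^{-(1-\eta)}.$$
Concavity of $s\mapsto1-e^{-s}$ gives $\alpha_\eta\ge(1-\eta)\alpha$.

Apply (4) with $H(\tau,Q)=w(\tau)f(i|Q)$. Monotonicity and submodularity give $f(i|Q_\tau^{-j})\ge f(i|Q_\tau)$. Also, $\sum_jq_{ij}(B_\tau)=x_i$ in every state. Hence
$$g_i\ge\int_\eta^1w(\tau)\,\mathbb Ef(i|Q_\tau)\,d\tau.\tag{5}$$
Summing over $i\in O$, and using (1) and monotonicity, we get
$$\langle\mathbf 1_O,g\rangle\ge\alpha_\eta f(O)-\int_\eta^1w(\tau)\psi(\tau)\,d\tau.\tag{6}$$

The step function $\tau\mapsto f(Q_\tau)$ jumps by $f(i|S_{<i})$ at $\tau(i)$. Since $w'=w$ and $w(1)=1$, integration by parts gives, in every run,
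$$\sum_iY_i=f(S)-w(\eta)f(\emptyset)-\int_\eta^1w(\tau)f(Q_\tau)\,d\tau.$$
Taking expectations and using $f\ge0$,
$$\langle x,g\rangle\le\mathbb Ef(S)-\int_\eta^1w(\tau)\psi(\tau)\,d\tau\le\mathbb Ef(S).\tag{7}$$
Subtracting the first inequality of (7) from (6) cancels the integrals and proves the theorem. ∎

### A.3 The Linear Update

The next lemma holds for any compact convex $P\subseteq[0,1]^E$ that contains a strictly positive point. Absolute values of vectors are taken coordinatewise.

**Lemma A.4.** *Suppose $|Y_i^t|\le1$ for all $i$ and $t$. For every $u\in P$ with $u\ge4\eta^2z$, we have $D(u,z)\le2n$ and*
$$\sum_t\langle u-x^t,\hat g^t\rangle\le\frac{D(u,z)}\eta+\eta\sum_t\langle x^t+z,|\hat g^t|\rangle.\tag{8}$$
*If all $Y_i^t$ are also nonnegative, then for every $v\in P$,*
$$\sum_t\langle x^t,\hat g^t\rangle\ge(1-3\eta)\sum_t\langle v,\hat g^t\rangle-\frac{2n}\eta.\tag{9}$$

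*Proof.* First-order optimality of $z$ gives $\sum_iu_i/z_i\le n$. Therefore $D(u,z)\le\sum_i(u_i/z_i+1)\le2n$.

Optimality of $x^{t+1}$ and the three-point identity for Bregman divergences give
$$\eta\langle u-x^t,\hat g^t\rangle\le D(u,x^t)-D(u,x^{t+1})+\big[\eta\langle x^{t+1}-x^t,\hat g^t\rangle-D(x^{t+1},x^t)\big].$$
Fix a coordinate $i$. Write $x_i^{t+1}=x_i^t(1+s)^2$ with $s>-1$. Put $Y=Y_i^t$ and $a=\sqrt{x_i^t/z_i}$, so that $a\ge2\eta$ and $a-\eta Y\ge a/2$. The contribution of coordinate $i$ to the bracket is
$$2\eta Ys-(a-\eta Y)s^2\le\frac{\eta^2Y^2}{a-\eta Y}\le\frac{2\eta^2|Y|}a\le\eta^2|Y|\Big(1+\frac1{a^2}\Big)=\eta^2(x_i^t+z_i)|\hat g_i^t|.$$
Summing over $i$ and $t$ proves (8).

Now suppose that the estimates are nonnegative. Put
$$\hat A=\sum_t\langle x^t,\hat g^t\rangle,\qquad\hat Z=\sum_t\langle z,\hat g^t\rangle,\qquad\hat U=\sum_t\langle v,\hat g^t\rangle.$$
Taking $u=z$ in (8) gives $\hat Z-\hat A\le\eta(\hat A+\hat Z)$, and hence $\hat A+\hat Z\le2\hat A/(1-\eta)$. Taking $u=(1-4\eta^2)v+4\eta^2z$ then gives
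$$(1-4\eta^2)\hat U\le\frac{1+\eta}{1-\eta}\hat A+\frac{2n}\eta.$$
For $\eta\le1/4$, we have $(1-4\eta^2)\frac{1-\eta}{1+\eta}\ge(1-\eta)(1-2\eta)\ge1-3\eta$. This proves (9). ∎

### A.4 Proof of Theorem 3.2

Let $O$ attain OPT, and define
$$A:=\mathbb E\sum_t\langle x^t,\hat g^t\rangle,\qquad U:=\mathbb E\sum_t\langle\mathbf 1_O,\hat g^t\rangle.$$
Given $\mathcal H_t$, the sampler is independent of $f_t$. Hence $\mathbb E[\hat g^t\mid\mathcal H_t]$ is the vector $g$ of Theorem 3.1 for $\bar f_t$ and $x^t$. Summing that theorem over $t$ gives
$$A\le\mathrm{ALG},\qquad(1-\eta)\alpha\,\mathrm{OPT}-\mathrm{ALG}\le U-A.$$
By (9), $(1-3\eta)(U-A)\le3\eta A+2n/\eta$. Therefore
$$(1-3\eta)\big((1-\eta)\alpha\,\mathrm{OPT}-\mathrm{ALG}\big)\le3\eta\,\mathrm{ALG}+\frac{2n}\eta.$$
Rearranging gives $\mathrm{ALG}\ge(1-4\eta)\alpha\,\mathrm{OPT}-2n/\eta$, which is (3).

Since $\mathrm{OPT}\le VT$, we obtain $R^\alpha(T)\le\epsilon\alpha VT+8n/\epsilon$. If $8n\le\alpha VT$, the stated $\epsilon$ makes this $2\sqrt{8\alpha nVT}\le5\sqrt{nVT}$. Otherwise $R^\alpha(T)\le\alpha VT\le\sqrt{8\alpha nVT}$.

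Finally, suppose that each $\bar f_t$ is linear. By (4), element $i$ is played with conditional probability $(1-\eta)x_i^t$, and $\mathbb E[\hat g_i^t\mid\mathcal H_t]=\alpha_\eta\bar f_t(\{i\})$. Thus $U=\alpha_\eta\mathrm{OPT}$ and $A=\alpha_\eta\mathrm{ALG}/(1-\eta)$. Now (9) and $\alpha_\eta\ge(1-\eta)\alpha$ give
$$\mathrm{ALG}\ge(1-4\eta)\mathrm{OPT}-\frac{2n}{\alpha\eta}\ge(1-\epsilon)\mathrm{OPT}-\frac{13n}\epsilon.\qquad∎$$

## B Analysis for Section 4

We keep the notation $O$, $A$ and $U$ of Appendix A.4.

### B.1 Proof of Theorem 4.1

By (2), an arrival preserves independence in every matroid. If the arriving element is already in the list, its old copy is deleted. So the list always consists of distinct elements and is feasible.

Suppose that $b\in Q$ occupies slot $j$ of $B^\ell$. Matroid $M_\ell$ selects $b$ at rate $\sum_iq_{ij}(B^\ell)\le1$. A union bound gives $d(b,Q)\le p$, so Step 2 is well defined. Every copy in the list is then deleted at total rate exactly $p$, in every state. Given the history up to and including its arrival, its lifetime is therefore exponential with rate $p$.

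Let $Q(s)$ be the chain run without stopping. Let $\zeta$ be the stopping time, and put $S=Q(\zeta)$. Fix a monotone submodular $f\ge0$.

Consider a copy of $i$ that arrives at time $s$. Given the history of the chain through time $s$, this copy is returned with probability
$$\int_s^\infty\eta e^{-\eta s'}e^{-p(s'-s)}\,ds'=\frac{\eta e^{-\eta s}}{p+\eta}.$$
If it is returned, all its predecessors belong to $Q(s-)$. Its marginal is then at least $f(i|Q(s-))$. Copies of $i$ arrive at rate $x_i$ in every state, so
$$\mathbb EY_i\ge\frac{x_i}{p+\eta}\int_0^\infty\eta e^{-\eta s}\,\mathbb Ef(i|Q(s))\,ds=\frac{x_i}{p+\eta}\,\mathbb Ef(i|S).$$
We also have $\sum_iY_i=f(S)-f(\emptyset)\le f(S)$.

Apply these facts to $\bar f_t$, use (1), and sum over $t$. We get $A\le\mathrm{ALG}$ and $U\ge(\mathrm{OPT}-\mathrm{ALG})/(p+\eta)$. By (9),
$$(p+1-2\eta)\,\mathrm{ALG}\ge(1-3\eta)\,\mathrm{OPT}-(p+\eta)\frac{2n}\eta.$$
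Since $\mathrm{ALG}\ge0$, dividing by $p+1$ proves the first claim.

For the second, take $\epsilon=\min\{1,\sqrt{8n(p+1)/(VT)}\}$. As in Appendix A.4, the regret is at most $2\sqrt{8nVT/(p+1)}\le4\sqrt{nVT}$. ∎

### B.2 Proof of Theorem 4.2

The approximation argument follows measured continuous greedy [7], and uses the following fact.

**Fact B.1 ([5, Lemma 2.2]).** *Let $F\ge0$ be submodular. If a random set $Q$ contains each element with probability at most $\theta$, not necessarily independently, then $\mathbb EF(Q)\ge(1-\theta)F(\emptyset)$.*

**Step 1: the prefix identity.** Let $\kappa_i(\tau)$ equal $1-\tau$ if $i$ occupies a stamped slot in $\mathcal X_\tau$, and $1$ otherwise. Then $\kappa_i(\tau)=\mathbb P[i\notin Q_\tau\mid\mathcal X_\tau]$. With the drop rule, a ring of slot $j$ draws and stamps $i$ with probability $q_{ij}(B_\tau)\kappa_i(\tau)$. The proof of Lemma A.3 therefore gives (4) with this product in place of $q_{ij}(B_\tau)$.

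Put $y_i(\tau):=\mathbb P[i\in Q_\tau]$. Taking $H(s,Q)=\mathbb I\{s\le\tau\}$ yields
$$y_i(\tau)=x_i\int_\eta^\tau(1-y_i(s))\,ds.$$
Hence $y_i(\tau)=1-e^{-x_i(\tau-\eta)}\le1-e^{\eta-\tau}$.

**Step 2: merging arms.** Fix a submodular $f\ge0$. For any nondecreasing $\chi$ with $\chi(0)=0$, we claim that
$$\sum_j\mathbb E\big[q_{ij}(B_\tau)\kappa_i(\tau)\,\chi(f(i|Q_\tau^{-j}))\big]\ge x_i\,\mathbb E\,\chi(f(i|Q_\tau)).\tag{10}$$
Condition on $\mathcal X_\tau$. If $i$ is not in a stamped slot, then $\kappa_i(\tau)=1$ and $i\notin Q_\tau$, so submodularity gives the claim. If $i$ is in a stamped slot $j$, then only that slot contributes, and $q_{ij}(B_\tau)=x_i$. On the right side, $f(i|Q_\tau)$ is zero when $j\in J_\tau$ and equals $f(i|Q_\tau^{-j})$ otherwise. The two sides are then equal.

Taking $\chi(a)=a$ in (10) recovers (5). Fact B.1, applied to $F(Q)=f(Q\cup O)$, gives $\mathbb Ef(Q_\tau\cup O)\ge e^{\eta-\tau}f(O)$. By (1),
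$$\langle\mathbf 1_O,g\rangle\ge(1-\eta)e^{\eta-1}f(O)-\int_\eta^1w(\tau)\psi(\tau)\,d\tau.$$
Inequality (7) did not use monotonicity. Combining the two, averaging over $f_t$ and summing over $t$, we obtain
$$A\le VT,\qquad R^{1/e}(T)\le U-A+\eta VT/e.\tag{11}$$

**Step 3: negative estimates.** Write $a^-:=\max\{-a,0\}$. For any set $Q$, apply (1) to the elements whose marginal at $Q$ is negative. Since $f\ge0$, this gives $\sum_{i\in E}f(i|Q)^-\le f(Q)$. Taking $\chi(a)=-a^-$ in (10) now shows that
$$\sum_i\mathbb E[(\hat g_i^t)^-\mid\mathcal H_t]\le\int_\eta^1w(\tau)\,\mathbb E[\bar f_t(Q_\tau)\mid\mathcal H_t]\,d\tau\le V.\tag{12}$$

Put $Z:=\mathbb E\sum_t\langle z,\hat g^t\rangle$ and $\Gamma:=\mathbb E\sum_t\langle x^t+z,|\hat g^t|\rangle$. By (12), $Z\ge-VT$ and $\Gamma\le A+Z+4VT$. Taking $u=z$ in (8) gives $Z\le A+\eta\Gamma$. Together with $A\le VT$, these bounds give $\Gamma\le6VT/(1-\eta)\le8VT$.

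Finally, take $u=(1-4\eta^2)\mathbf 1_O+4\eta^2z$ in (8). Since $A-Z\le2VT$,
$$(1-4\eta^2)(U-A)\le\frac{2n}\eta+8\eta VT+8\eta^2VT\le\frac{2n}\eta+10\eta VT.$$
With (11) and $1-4\eta^2\ge3/4$, this yields $R^{1/e}(T)\le3n/\eta+14\eta VT$. If $\eta=\sqrt{3n/(14VT)}$, the right side is $2\sqrt{42nVT}\le13\sqrt{nVT}$. Otherwise $VT<4n$, and the trivial bound $VT$ suffices. ∎

## C Proof of Lower Bound in Section 5

We combine a hidden-set function of the type used by Nemhauser and Wolsey [14] with a small bias in favor of the hidden set. The environment withdraws the bias from an element once the player has gathered noticeable evidence about it.

Set
$$\delta:=10\epsilon\le\tfrac13,\qquad K:=\frac m2,\qquad r:=\frac{\delta K}{20},\qquad T:=\Big\lfloor\frac n{1080\,m\delta^2}\Big\rfloor.$$
We have $\epsilon\ge(C/n)^{1/3}$ and $n^{2/3}\le m\le2n^{2/3}$. In particular, $r\ge(Cn)^{1/3}/4$. For a sufficiently large absolute constant $C$, it follows that
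$$1\le T\le n,\qquad\frac mn\le\frac\delta{1440},\qquad m^{-1/2}+e^{-m/4}+n2^{-r}\le\frac\delta{20}.\tag{13}$$

### C.1 The Instance

**Reward function.** Write $a_+:=\max\{a,0\}$, and define
$$v(a):=\begin{cases}e^{-a/K},&a\le r,\\ e^{-r/K}\big(1-\frac{a-r}K\big)_+,&a>r,\end{cases}\qquad h(a,b):=K\big(1-v(a)e^{-b/K}\big).$$
The function $v$ is nonnegative, nonincreasing and convex. The right partial derivatives of $h$ are $-Kv'(a)e^{-b/K}$ and $v(a)e^{-b/K}$. Both lie in $[0,1]$, and both are nonincreasing in $a$ and in $b$. Hence, for any $G,L\subseteq E$, the function
$$f_{G,L}(S):=h\big(|S\cap L\cap G|,\ |(S\cap L)\setminus G|\big)$$
is monotone and submodular. It vanishes at $\emptyset$, takes values in $[0,K]$, and has marginals in $[0,1]$.

Put $\phi(s):=K(1-e^{-s/K})$. Directly from the definition,
$$h(a,b)=\phi(a+b)\ \text{ for }a\le r,\qquad h(a,0)\ge K-r-(K-a)_+\ \text{ for all }a\ge0.\tag{14}$$

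**Environment for a hidden set $G$.** Each element has a score $\Lambda_i$, initially $1$. It is *fresh* while $|\Lambda_i-1|<1/2$, and *stale* afterwards.

At time $t$, each element belongs to a set $L_t$ independently. The probability is $1/2$ for a fresh element of $G$, and $(1-\delta)/2$ for every other element. The reward is $f_t=f_{G,L_t}$.

After the play, each fresh $i\in S^t$ has its score multiplied by $1-\delta$ if $i\in L_t$, and by $1+\delta$ otherwise. No other score changes. Thus $\Lambda_i\ge(1-\delta)/2\ge1/3$ at all times.

We draw $G$ by including each element independently with probability $\rho:=2m/n$. Let $O=O(G)$ consist of the first $\min\{m,|G|\}$ elements of $G$, in a fixed order. All expectations below include the draw of $G$.

### C.2 Proof of Theorem 5.1

Fix an algorithm. Consider an *ideal game* with the same rules for $L_t$ and the scores, in which the observed and earned value of a set $S$ is $\phi(|S\cap L_t|)$. Steps 1–4 concern this game. Its feedback is equivalent to the bits $\mathbb I\{i\in L_t\}$ for $i\in S^t$.

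**Step 1: the hidden set stays hidden.** Condition on the player's random seed and on the feedback before time $t$. These determine $S^t$ and all the scores. As a function of $G$, the likelihood of the feedback factors over the elements. The factor for $i$ has likelihood ratio exactly $\Lambda_i$ for $i\notin G$ against $i\in G$. So the events $i\in G$ are conditionally independent, with probabilities
$$\frac\rho{\rho+(1-\rho)\Lambda_i}\le3\rho.$$
The conditional mean of $|S^t\cap G|$ is therefore at most $6m^2/n$, which is at most $r/6$ by (13).

By the Chernoff bound, a sum of independent Bernoulli variables with mean at most $r/6$ reaches $r$ with probability at most $2^{-r}$. Let $\mathcal B$ be the event that $|S^t\cap G|>r$ for some $t\le T$. Then $\mathbb P[\mathcal B]\le n2^{-r}$.

**Step 2: few hidden elements become stale.** Condition on $G$ and let $i\in G$. While $i$ is fresh, its bits are fair, so $\Lambda_i$ is a martingale. Each play of $i$ changes it by at most $3\delta/2$. If $N_i$ is the number of plays of $i$, the final score satisfies
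$$\mathbb E[(\Lambda_i-1)^2\mid G]\le\tfrac94\delta^2\,\mathbb E[N_i\mid G].$$
A stale element has $(\Lambda_i-1)^2\ge1/4$. By Markov's inequality and Step 1, the expected number of stale elements of $G$ at the end is at most
$$9\delta^2\sum_t\mathbb E|S^t\cap G|\le\frac{54\,\delta^2Tm^2}n\le\frac m{20}.$$

**Step 3: the player's reward.** By Step 1 and (13),
$$\mathbb E|S^t\cap L_t|\le K(1-\delta)+\frac\delta2\cdot\frac{6m^2}n\le K(1-0.95\,\delta).$$
The function $\phi$ is concave, with $\phi(K)=\alpha K$ and $\phi'(K)=1/e$. Its tangent at $K$ gives
$$\mathbb E\,\phi(|S^t\cap L_t|)\le K(\alpha-0.34\,\delta).\tag{15}$$

**Step 4: the comparator's reward.** Let $X_t:=|O\cap L_t|$. Given $G$ and the past, its standard deviation is at most $\sqrt m/2=K/\sqrt m$. Its conditional mean is $|O|/2$, minus $\delta/2$ for each stale element of $O$, and so is at most $K$. The Chernoff bound gives $\mathbb P[|G|<m]\le e^{-m/4}$. With Step 2,
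$$\mathbb E(K-X_t)_+\le K\Big(m^{-1/2}+e^{-m/4}+\frac\delta{20}\Big).$$
By (14),
$$\mathbb E\,h(X_t,0)\ge K\Big(1-\frac\delta{10}-m^{-1/2}-e^{-m/4}\Big).\tag{16}$$

**Step 5: the real game.** Couple the two games through the same set $G$, the same seed, and the same uniform variables used to generate each $L_t$. Outside $\mathcal B$, induction on $t$ and (14) show that the games have the same plays, sets $L_t$ and feedback. All values lie in $[0,K]$. Passing to the real game therefore changes each of (15) and (16) by at most $Kn2^{-r}$. By (13), in the real game,
$$\mathbb E_G[\mathrm{ALG}]\le KT(\alpha-0.29\,\delta),\qquad\mathbb E_G[\mathrm{OPT}]\ge KT(1-0.15\,\delta).$$
The second bound uses that $O(G)$ is a fixed feasible set once $G$ is fixed. Since $\delta=10\epsilon$,
$$\mathbb E_G\big[(1-\epsilon)\alpha\,\mathrm{OPT}-\mathrm{ALG}\big]\ge KT\,(2.9-2.5\alpha)\,\epsilon\ge\epsilon KT\ge\frac n{432000\,\epsilon}.$$
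Some fixed $G$ attains at least this average, which proves the first claim. The second follows because $\sqrt{nmT}=\Theta(n/\epsilon)$. ∎
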